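\documentclass[]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Optimal Second-Order Consensus Filter from a Monotone Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers and Sarlette gave a closed form for the second-order polynomial filter that best accelerates average consensus, for a symmetric weight matrix with centered spectrum and positive spectral gap. This note gives a simpler, self-contained proof. Every such filter acts on each mode like ordinary consensus on the squared matrix, with a gain that is monotone in the eigenvalue. Comparing the gain at two eigenvalues gives the optimal rate. The equality case gives the optimal filter, which is unique unless one step of the matrix already computes the average. No alternation theorem, interpolation formula or counting of zeros is used.
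\end{abstract}

\section{Consensus and polynomial filters} \label{sec:intro}

Linear consensus iterations \cite{tsitsiklis} let the nodes of a network compute an average through local exchanges. They can be made faster by tuning the edge weights \cite{boyd}, by storing past states \cite{muthu}, or by applying a polynomial of the weight matrix \cite{kokio,montijano}. For polynomials of order two, Apers and Sarlette \cite[Theorem 1]{apers} found the best choice explicitly. The present note derives their theorem from one chain of inequalities.

Let $L$ be the symmetric weighted Laplacian of a connected undirected graph on $N\geq 2$ nodes, so that $L\mathbf{1}=0$. We assume that $L$ is positive definite on $\mathbf{1}^\perp$. This is automatic for positive edge weights, and negative weights are allowed as long as it holds. Alternating two gains $w_1,w_2$ gives the dynamics
\begin{equation}\label{eq:scheme}
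x(k+2)=(I-w_2L)(I-w_1L)\,x(k)\,.
\end{equation}
The gains absorb any scaling of $L$, so we can make the smallest and largest eigenvalues of $L$ on $\mathbf{1}^\perp$ add up to $2$. Let $\Lambda$ be the set of eigenvalues of $P=I-L$ on $\mathbf{1}^\perp$, and put
\[
\mu=\max_{\lambda\in\Lambda}|\lambda|\,,\qquad \sigma=\min_{\lambda\in\Lambda}|\lambda|\,.
\]
With this scaling $P$ is \emph{centered}, meaning that both $\mu$ and $-\mu$ belong to $\Lambda$, and its \emph{spectral gap} $1-\mu$ is positive.

We call \emph{filter} any real polynomial $q$ of degree at most two with $q(1)=1$. The dynamics \eqref{eq:scheme} has the form $x(k+2)=q(P)\,x(k)$ for a filter $q$. It preserves the average, and in the worst case it multiplies the distance to consensus by the \emph{rate}
\[
r(q)=\max_{\lambda\in\Lambda}|q(\lambda)|\,.
\]
The problem is to minimize $r(q)$.\\

The proof in \cite{apers} restricts the problem to three eigenvalues and states the solution of this three-point problem without deriving it. Two classical methods can supply that step.

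The first is the \emph{alternation theorem} of Achieser \cite{achieser}, see \cite[Theorem 1]{schief}. The closest argument to ours that we know is its proof by Christiansen, Simon and Zinchenko \cite[Theorem 3.2]{csz}. It subtracts a better competitor from an equioscillating candidate, divides out the root at the normalization point, and counts the remaining zeros. Uniqueness comes from a separate perturbation and averaging argument \cite[Theorem 2.1]{csz}, or from counting zeros with multiplicity as in \cite[Lemma 3.2]{casas}.

The second is \emph{Lagrange interpolation}. It expresses the optimal rate on three points through the values at $1$ of the three basis polynomials, see Greenbaum \cite{greenbaum} and Liesen and Tich\'y \cite{liesen}.

The same polynomial also arises for spectra filling two intervals of equal length, see e.g.~\cite[Proposition 4.5]{goujaud}. Optimality on $[-\mu,-\sigma]\cup[\sigma,\mu]$ is however a weaker statement than optimality on its finite subset $\Lambda$.

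We borrow two ideas. Dividing out the root at $1$ is the step of \cite{csz} just described. Bounding the rate through a ratio of two values of $1-q$ is standard in polynomial preconditioning \cite{jmp}. Our addition is to divide $1-q(\lambda)$ by $1-\lambda^2$, which leaves a monotone function.

Section \ref{sec:main} states and proves the theorem, and then examines its assumptions. Section \ref{sec:discussion} compares the proof with the classical ones and indicates its limits.

\section{Deriving the optimal filter} \label{sec:main}

Ordinary consensus on $P^2$ with gain $g$ multiplies the mode $\lambda$ by $1-g\,(1-\lambda^2)$. We will write an arbitrary filter in this form, letting $g$ depend on $\lambda$.

\begin{theorem}[Apers and Sarlette \cite{apers}]\label{th:main}
Let $P$ be centered, with $\mu<1$. The smallest rate of a filter is
\begin{equation}\label{eq:rate}
\mu_2=\frac{\mu^2-\sigma^2}{2-\mu^2-\sigma^2}\,,
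\end{equation}
and it is attained by
\begin{equation}\label{eq:filter}
p_2(\lambda)=\frac{2\lambda^2-\mu^2-\sigma^2}{2-\mu^2-\sigma^2}\,.
\end{equation}
If $\mu>0$, no other filter attains it. If $\mu=0$, every optimal filter gives the same matrix $p_2(P)$.
\end{theorem}

\begin{proof}
On $\Lambda$ we have $\sigma^2\leq\lambda^2\leq\mu^2$, so $r(p_2)\leq\mu_2$. If $\mu=0$, a filter of rate $\mu_2=0$ agrees with $p_2$ at $0$ and $1$, the only eigenvalues of $P$, and we are done.

Let $\mu>0$, and take any filter $q(\lambda)=a\lambda^2+b\lambda+1-a-b$, with rate $r$. On $(-1,1)$ its gain
\begin{equation}\label{eq:gain}
g(\lambda):=\frac{1-q(\lambda)}{1-\lambda^2}=a+\frac{b}{1+\lambda}
\end{equation}
is monotone, and strictly so unless $b=0$. Its minimum on $[-\mu,\mu]$ is therefore reached at an endpoint $e=\pm\mu$, which lies in $\Lambda$. Pick $s\in\Lambda$ with $|s|=\sigma$ and $s\neq e$ (if $\sigma=\mu$, take $s=-e$). Since $q(e)\leq r$ and $q(s)\geq -r$,
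\begin{equation}\label{eq:chain}
\frac{1-r}{1-\mu^2}\;\leq\; g(e)\;\leq\; g(s)\;\leq\;\frac{1+r}{1-\sigma^2}\,.
\end{equation}
The inequality between the outer terms rearranges to $r\geq\mu_2$.

If $r=\mu_2$, both outer terms equal $2/(2-\mu^2-\sigma^2)$, and hence so do $g(e)$ and $g(s)$. As $e\neq s$, this forces $b=0$ and $a=2/(2-\mu^2-\sigma^2)$, that is, $q=p_2$.
\end{proof}

The roots of $p_2$ are $\pm z$ with $z=\sqrt{(\mu^2+\sigma^2)/2}<1$. So \eqref{eq:scheme} realizes $p_2$ with the real gains $w_{1,2}=1/(1\pm z)$. Minimizing over the two roots, as in \cite{apers}, thus gives the same answer as minimizing over all filters.

The chain \eqref{eq:chain} also explains why the optimal filter is even, although $\Lambda$ need not be symmetric. When $\sigma<\mu$, the modes $\pm\mu$ have the smallest factor $1-\lambda^2$, so they would both benefit from a larger gain than the mode $s$ between them. A monotone gain cannot favor both. The best it can do is to be constant, which means $b=0$.

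For example, the complete bipartite graph $\mathcal{K}(2,3)$ with unit weights has nonzero Laplacian eigenvalues $2,2,3,5$. Centering gives $\Lambda=\{-\frac37,\frac17,\frac37\}$. The outer terms of \eqref{eq:chain} give $6(1-r)\leq 5(1+r)$, i.e.~$r\geq\frac1{11}$, and only $p_2(\lambda)=(49\lambda^2-5)/44$ attains this rate.

\subsection{Scope of the assumptions} \label{sec:scope}

The following remarks are not needed for the proof. They confirm that nothing is lost with respect to \cite{apers}.
\begin{itemize}
\item The condition $\mu<1$ is implicit in \cite{apers} and cannot be dropped. Suppose $\sigma<\mu$. If $\mu=1$, then $1\in\Lambda$, so every filter has rate at least $1$; both $p_2$ and $\lambda^2$ attain it, and uniqueness fails. If $\mu>1$, then \eqref{eq:rate} is undefined, negative or larger than $1$, whereas $q=1$ has rate $1$. There remains the case $\sigma=\mu\geq1$. At $\mu=1$ the formulas are undefined. For $\mu>1$ they hold trivially, since $p_2$ is the only filter vanishing on $\Lambda=\{\pm\mu\}$.
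\item For $\mu=0$, uniqueness can only refer to the matrix $p_2(P)$, because every filter with $q(0)=0$ is optimal.
\item Complex coefficients bring no gain. Let $q=u+iv$ with $u,v$ real of degree at most two, $q(1)=1$ and $r(q)\leq\mu_2$, where $0<\mu<1$. Then $u$ is a filter with $r(u)\leq\mu_2$, so $u=p_2$. Since $p_2(\pm\mu)=\mu_2$, the polynomial $v$ vanishes at $\pm\mu$ as well as at $1$. Hence $v=0$.
\end{itemize}

\section{Discussion} \label{sec:discussion}

\subsection{Comparison with the classical arguments}

The two methods of Section \ref{sec:intro} are elementary too, and they work in every degree. In degree two, the present proof saves the following steps.
\begin{itemize}
\item Alternation checks a candidate that must first be found. The chain \eqref{eq:chain} makes no reference to $p_2$. It produces the rate \eqref{eq:rate}, and its equality case produces the polynomial \eqref{eq:filter}.
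\item Both methods solve a three-point problem, by counting zeros or by computing and summing interpolation weights. Here each filter is tested at two eigenvalues, using only the monotonicity of $1/(1+\lambda)$.
\item Uniqueness needs no perturbation, averaging or multiple zeros, and existence needs no compactness argument.
\item Both methods require three distinct points, so they treat the finite-time case $\sigma=\mu>0$ separately. The chain \eqref{eq:chain} covers it.
\end{itemize}

\subsection{Filters of higher order}

For a polynomial of degree $M\geq3$, the constant $a$ in \eqref{eq:gain} becomes a polynomial of degree $M-2$, and the gain need not be monotone. Our argument is therefore specific to order two. For higher orders the alternation theorem remains the appropriate tool.

\subsection{Conclusions}

For a centered weight matrix with positive spectral gap, a second-order filter is consensus on $P^2$ with a monotone gain, and a constant gain is best. This observation gives the rate, the filter and the uniqueness statement of Theorem \ref{th:main} together.

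\end{document}
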